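# Binary Coding without Recomputation

Claude

*Autonomous unpublished manuscript*

## Abstract

Similarity search over a growing collection needs binary codewords that are short, that reveal the affinity of any two points, and that stay valid when more points arrive. We determine, up to a polynomial, when these three demands can be met together. For every affinity function, the length of the shortest irrevocable online code is governed by two quantities: the length of the shortest offline code and the Littlestone dimension of the affinity.

As a consequence, every randomized sketch has a deterministic online counterpart that is only polynomially longer. We also prove a dichotomy. If a near/far relation has offline codes of polylogarithmic length, then maintaining such codes takes either no recoding at all or $\Theta(\log n/\log\log n)$ recodings per point. Finally, with $o(n)$ bits of memory, learned codes cannot beat data-independent hashing by more than a logarithmic factor in the worst case.

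## 1 Introduction

Large collections of images, documents and signals are often searched through short binary codewords. The affinity of two objects is read off their codewords, so the objects themselves can stay in slow storage. As the collection grows, old codewords get copied into indexes and sent to other machines, and changing them becomes expensive.

Ghashami and Abdullah [1] single out three requirements for a coding scheme:

1. It uses few bits per point.
2. It preserves similarity.
3. It codes a new point without rebuilding the codebook.

They observe that the difficulty lies in meeting all three at once. They formulate an *online* setting in which each codeword must be released before the next point is seen.

Existing schemes fall into two families. *Data-independent* schemes, such as locality sensitive hashing [2, 3], meet the third requirement automatically, but only some affinities admit them. *Data-dependent* schemes, such as spectral hashing [4] and graph labeling [5], are more flexible, but their guarantees usually concern a dataset known in advance. This paper asks what the third requirement costs, and answers for arbitrary affinities and arbitrary streams.

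## 2 Background and Notation

Let $X$ be a universe of points and $w:X\times X\to[0,1]$ a symmetric *affinity*. We call $w$ *Boolean* if it takes only the values $0$ and $1$. Logarithms are base 2, $n\ge 2$ is the number of points, and $C$ denotes a sufficiently large absolute constant.

Consider a complete binary tree whose internal nodes carry pairs $(x,\theta)\in X\times\mathbb R$ and whose leaves carry points of $X$. The tree is *$\gamma$-shattered* if, at each node $(x,\theta)$, every leaf $q$ in the left subtree has $w(x,q)\le\theta$ and every leaf $q$ in the right subtree has $w(x,q)\ge\theta+\gamma$.

For $V\subseteq X$, let $L_\gamma(V)$ be the largest depth of such a tree with all leaves in $V$, and put $L_\gamma(\emptyset)=-1$. The number $L_\gamma=L_\gamma(X)$ is the sequential fat-shattering dimension [6]. For Boolean $w$ and $0<\gamma\le1$ it is the Littlestone dimension [7].

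### 2.1 Related Works

Ghashami and Abdullah [1] combine a random training set with matrix sketching to code the Gaussian affinity. Their analysis assumes well-separated data of bounded doubling dimension, and it bounds a spectral error before the codewords are rounded. Irrevocable metric embeddings are studied by Newman and Rabinovich [8]. Terminal embeddings [9] allow one arbitrary query against a fixed Euclidean dataset, and Lemma 4.3 below is an analogue for general affinities.

Offline codes for Boolean affinities are the adjacency labels of Kannan, Naor and Rudich [5]. Short labels are known for many graph families. For example, every small hereditary class has labels of $O(\log^2 n)$ bits [10].

Results on growing inputs concern particular relations. Cohen, Kaplan and Milo [11] show that permanent ancestry labels for trees need $\Omega(n)$ bits. Babka et al. [12] bound the relabeling needed to keep numeric labels sorted. Our encoder, like a hash function, sees the point itself and knows $w$.

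The Littlestone dimension is a known obstruction to randomized one-way communication [13] and to constant-size sketches [14]. Finite dimension and short offline labels do not together imply constant-size sketches [15]. We show that they do imply short online codes.

Our proof borrows several ideas from learning theory and data structures:

- the optimal mistake-bound predictor and its simulation by experts [7, 16, 6];
- the replacement of that predictor by a small vote, due to Hanneke, Livni and Moran [17], which Lemma 4.2 adapts to real values;
- Occam's razor [18] and dyadic decomposition [19].

The new step is to turn an offline code into a fixed map that works for most queries on *every* dataset, and then to boost "most" to "all" while the stream is running.

### 2.2 Our Result

Write $\mathrm{Off}(n)$ and $\mathrm{On}(n)$ for the shortest offline and irrevocable online code lengths. Let $w$ be Boolean, let $b=\mathrm{Off}(n)$, and let $L$ be the smaller of $n-1$ and the Littlestone dimension. When $b,L\ge1$, our main result (Theorem 4.7) gives

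$$\max\{b,L\}\ \le\ \mathrm{On}(n)\ \le\ O(b^3L^7\log^6 n).$$

The same characterization holds for real-valued affinities, with a constant-factor loss in the error. The code is deterministic, so each point may be chosen after seeing all earlier codewords. We know of no earlier general conversion of offline codes into online ones.

Four further results complete the picture.

1. **Randomness.** Every $s$-bit randomized sketch yields a deterministic online code of length $\mathrm{poly}(s,\log n)$ (Corollary 4.8).
2. **Recoding.** When the dimension is infinite, codes of length $\beta$ need $\Omega(\log n/\log\beta)$ recodings per point. This many suffice for every affinity once $\beta$ exceeds a fixed polynomial in $b$ and $\log n$ (Theorem 5.2).
3. **Memory.** An online scheme with $o(n)$ bits of memory yields a data-independent hash of essentially the same length (Theorem 5.3).
4. **Promises.** The characterization fails if arbitrary pairs may be left unconstrained (Proposition 5.4).

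These are results about code length. Our encoder stores the stream and is not computationally efficient. The decoder is simple, since it takes a median of a few calls to the offline decoder, but it is not a single Hamming distance. We have not optimized the exponents.

## 3 Setup and Algorithm

### 3.1 Model and Setup

A *decoder* of length $b$ is a function $D:\{0,1\}^b\times\{0,1\}^b\to[0,1]$. It may depend on $w$ and $n$, but not on the dataset. Codewords $y_1,\dots,y_n$ have *error $\varepsilon$* on $x_1,\dots,x_n$ if

$$|D(y_i,y_j)-w(x_i,x_j)|\le\varepsilon\qquad\text{for all } i\ne j .$$

Let $\mathrm{Off}_\varepsilon(n)$ be the least length of a decoder for which every sequence of $n$ points has codewords of error $\varepsilon$. Define $\mathrm{On}_\varepsilon(n)$ in the same way, but require $y_t$ to be a function of $x_1,\dots,x_t$. For Boolean $w$, any error below $1/2$ can be rounded to zero, and we omit the subscript.

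To bound $\mathrm{On}_\varepsilon(n)$ from above, we may assume that $X$ is finite. Indeed, the pairs (decoder, encoding rule) of a given length form a product of compact spaces. Each stream imposes a closed constraint, and finitely many streams involve only finitely many points. Restricting $X$ increases neither $\mathrm{Off}_\varepsilon$ nor $L_\gamma$.

Fix $\varepsilon\ge0$, $0<\gamma\le1$, and integers $b\ge1$ and $L\ge\max\{1,L_\gamma\}$. Put $\ell=\log(2nL/\gamma)$ and

$$m=\lceil CL\log(2L/\gamma)\rceil,\qquad N=m(2m+2n+1)^L,\qquad \kappa=\lfloor\log n\rfloor+1,$$

$$r=\lfloor L\log(5N/\gamma)\rfloor+1,\qquad k=2\kappa n(2r+b).$$

Then $m$ and $\log N$ are $O(L\ell)$, $r=O(L^2\ell)$, and $k(b+1)=O(nb^2L^2\ell^2)$. The algorithm assumes a decoder $D$ witnessing

$$\mathrm{Off}_\varepsilon\big(k(b+1)\big)\le b.\tag{1}$$

A *short word* is a pair $(j,y)\in\{1,\dots,r\}\times\{0,1\}^b$. A *long word* is a tuple $u=(u_1,\dots,u_r)$ of $b$-bit strings. We decode such a pair by $D^*((j,y),u)=D(y,u_j)$.

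### 3.2 Online Binary Coding Algorithm

Each codeword has a *record part*, used against later points, and a *query part*, used against earlier points. The difficulty is to write a record before knowing which queries will come. We first recall how the dimension limits the ways a query can behave.

**Lemma 3.1.** *For every nonempty $V\subseteq X$ and every $x\in X$ there is a number $h_V(x)$ such that both sets*

$$V_x^-=\{q\in V: w(x,q)<h_V(x)\},\qquad V_x^+=\{q\in V:w(x,q)\ge h_V(x)+\gamma\}$$

*have dimension smaller than $L_\gamma(V)$.*

*Proof.* Let $h_V(x)$ be the least $\theta$ for which $V'=\{q\in V:w(x,q)\le\theta\}$ has dimension $L_\gamma(V)$. Minimality and the finiteness of $V$ settle the claim for $V_x^-$. If $V_x^+$ had full dimension, we could join trees for $V'$ and $V_x^+$ under the root $(x,\theta)$ and obtain a deeper tree for $V$. ∎

We say that $q\in V$ *disagrees* with $V$ at $x$ if $q\in V_x^-\cup V_x^+$. Otherwise it *agrees*.

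**Corollary 3.2.** *For any $z_1,\dots,z_p\in X$, the universe splits into at most $(5p/\gamma)^L$ classes, within each of which every function $w(z_i,\cdot)$ varies by less than $\gamma$.*

*Proof.* Given $q$, start with $V=X$ and scan $z_1,\dots,z_p$. At a disagreement, record the position $i$, the sign, and $\lfloor w(z_i,q)/\gamma\rfloor$, and replace $V$ by the set $V_{z_i}^\pm$ containing $q$. There are at most $L$ disagreements, each with at most $4p/\gamma$ possible records. Classify points by their list of records. ∎

The algorithm uses two tools, whose existence is proved in Section 4.

**Committees.** A *committee* for $V$ is a list $q_1,\dots,q_m\in V$ such that, whenever $q\in V$ agrees with $V$ at a point $x$,

$$\big|\operatorname{median}_i\, w(x,q_i)-w(x,q)\big|\le5\gamma .$$

Every nonempty $V$ either has a committee or is covered by at most $2m$ subsets of smaller dimension (Lemma 4.2).

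**Batch coders.** Let $c$ map $X$ to short words. A long word $u$ *fits* $q$ on a set $A\subseteq X$ if $|D^*(c(x),u)-w(x,q)|\le\varepsilon+\gamma$ for all $x\in A$.

Every list $Q$ of at most $N$ points has a map $c_Q$ with the following property (Lemma 4.4). For every set $A$ of at most $n$ points, all but at most $|Q|/(2\kappa)$ members of $Q$ have a long word that fits on $A$.

Committee members become *tokens*, which move through *levels* $0,1,2,\dots$. Consider a dyadic time interval $I=[a2^j,(a+1)2^j)$ with $a$ odd and $0\le j<\kappa$. Its level-$i$ *batch* $Q(i,I)$ consists of the tokens that entered level $i$ during $[(a-1)2^j,a2^j)$. This batch is known before $I$ begins.

A token that enters a level at time $s$ belongs to at most $\kappa$ batches of that level. Every time $t$ with $s<t\le n$ lies in the interval of exactly one of them, namely the one given by the highest bit in which $s$ and $t$ differ. The token *fails* at time $t$ if, under that batch's coder, no long word fits it on $\{x_{t'}:t'\in I,\ t'\le t\}$.

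> **Algorithm 1: Online Binary Coding**
>
> Call CREATE$(X)$ at time $0$. For $t=1,\dots,n$:
>
> 1. Output the record part: $t$, and the word $c_{Q(i,I)}(x_t)$ for every level $i\le\log N$ and every interval $I$ as above that contains $t$.
> 2. Output the query part of $x_t$, described below.
> 3. Every token that fails in its current level enters the next level at time $t$.
> 4. For every set $V$ registered before time $t$, call CREATE$(V_{x_t}^-)$ and CREATE$(V_{x_t}^+)$.

> **Algorithm 2: CREATE$(V)$**
>
> If $V$ is empty, stop. If $V$ has a committee, register $V$ and let its $m$ members enter level $0$ as new tokens. Otherwise call CREATE on the at most $2m$ smaller sets covering $V$.

The *description* of a token lists the following for each level it has entered:

- its entry time;
- for each of its batches, a long word fitting it on the points that arrived in that batch's interval so far and before it failed in this level;
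- if it failed at time $t$, its affinity to $x_t$, rounded to within $\gamma$.

The query part can be formed for any $q\in X$. Start with a set $V_0\ni q$ registered at time $0$. At the first time $t_1$ at which $q$ disagrees with $V_0$, pass to a set $V_1\ni q$ registered by the resulting call to CREATE. Continue in this way through the past points.

The dimension drops at each change, so there are at most $L$ changes. The query part lists the times $t_1,t_2,\dots$, the rounded values $w(x_{t_i},q)$, and the descriptions of the committee tokens of $V_0,V_1,\dots$.

## 4 Error Analysis

We first build the two tools, then analyze the algorithm, and then prove the lower bound. We use the following standard estimate.

**Azuma–Hoeffding inequality.** If $Z_1,\dots,Z_p$ are martingale differences, each confined, given the past, to an interval of length $a$, then $\Pr[\sum_i Z_i\ge t]\le\exp(-2t^2/(pa^2))$.

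For an interval $J\subseteq\mathbb R$, let $J^+$ be $J$ widened by $2\gamma$ on each side.

**Lemma 4.1.** *Let $\nu$ be a distribution on $X$ and let $g:X\to\mathbb R$. There is a list of $m$ points from the support of $\nu$, with empirical distribution $\hat\nu$, such that for all $q\in X$ and all intervals $J$,*

$$\hat\nu\{z:w(z,q)-g(z)\in J^+\}\ \ge\ \nu\{z:w(z,q)-g(z)\in J\}-0.1,$$

*and the same holds with $\nu$ and $\hat\nu$ exchanged.*

*Proof.* Draw two independent samples of size $m$ from $\nu$. Suppose the first violates the claim for some $(q,J)$. With probability at least $1/2$, the violation persists when $\nu$ is replaced by the second sample and $0.1$ by $0.05$.

Apply Corollary 3.2 to the $2m$ sampled points. Replace $q$ by a fixed representative $q_0$ of its class, and let $J'$ be $J$ widened by $\gamma$. The set of positions with $w(z,q_0)-g(z)\in J'$ lies between the two sets in the claim. Its frequencies in the two samples therefore differ by more than $0.05$.

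Given the $2m$ points, there are at most $(10m/\gamma)^L(2m+1)^2$ such sets. Swap corresponding points of the two samples independently at random, which preserves their joint distribution. A fixed set then has this discrepancy with probability at most $2e^{-m/800}$.

So the first sample fails with probability at most $4(10m/\gamma)^L(2m+1)^2e^{-m/800}$, which is less than $1$. ∎

**Lemma 4.2.** *Every nonempty $V$ has a committee or is covered by at most $2m$ subsets of smaller dimension.*

*Proof.* Consider the finite game in which one player picks $q\in V$ and the other picks $x\in X$. The first wins if $w(x,q)-h_V(x)\in[-2\gamma,3\gamma)$.

Suppose some distribution on $V$ wins with probability at least $3/4$ against every $x$. Apply Lemma 4.1 to it with $g=0$, using the symmetry of $w$. For every $x$, at least a $0.65$ fraction of the resulting points $q_i$ have $w(x,q_i)-h_V(x)\in[-4\gamma,5\gamma)$. Their median lies in the same interval, so they form a committee.

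Otherwise, by the minimax theorem, some distribution on $X$ holds every $q\in V$ to a winning probability of at most $3/4$. Apply the exchanged form of Lemma 4.1 with $g=h_V$ and $J=[0,\gamma)$. Every $q\in V$ agrees with $V$ on at most a $0.85$ fraction of the resulting points $z_1,\dots,z_m$. Hence the sets $V_{z_i}^\pm$ cover $V$. ∎

The next lemma extends an offline code to many more points on one side. It holds for any positive integers $k$ and $r$.

**Lemma 4.3.** *Assume (1). Let $Q_0$ be a list of $k$ points and let $X'\subseteq X$ have fewer than $2^r$ points. There are short words $c(x)$ and long words $u(q)$ with*

$$|D^*(c(x),u(q))-w(x,q)|\le\varepsilon\qquad\text{for all }x\in X',\ q\in Q_0 .$$

*Proof.* An assignment of $b$-bit strings to $Q_0$ *accepts* $x$ if some $b$-bit string for $x$ decodes with error at most $\varepsilon$ against all of $Q_0$. We claim that, for every nonempty $X''\subseteq X'$, some assignment accepts at least half of $X''$.

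If not, draw $kb$ independent uniform points of $X''$. Each of the $2^{kb}$ assignments accepts all of them with probability less than $2^{-kb}$. So some draw is accepted in full by no assignment. That draw and $Q_0$ form a dataset of $k(b+1)$ points with no valid codewords, contradicting (1).

Now repeatedly choose an assignment that accepts half of the remaining points, and remove those points. After $r$ rounds none remain. The long word of $q$ lists its strings in the $r$ rounds. The short word of $x$ names the round that accepted it and its string in that round. ∎

**Lemma 4.4.** *Assume (1). Every list $Q$ of at most $N$ points has a batch coder $c_Q$.*

*Proof.* We may assume $Q$ is nonempty. Apply Corollary 3.2 to $Q$, and let $X'$ contain one representative of each class. Then $|X'|<2^r$.

A *configuration* is a sequence of $n$ pairs $(x_i,c_i)$, with $x_i\in X'$ and $c_i$ a short word. It *serves* $q$ if some long word $u$ has $|D^*(c_i,u)-w(x_i,q)|\le\varepsilon$ for all $i$. It is *bad* if it fails to serve more than a $1/(2\kappa)$ fraction of $Q$.

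There are at most $2^{n(2r+b)}$ configurations. A fixed bad one serves $k$ independent uniform members of $Q$ with probability at most $e^{-k/(2\kappa)}=e^{-n(2r+b)}$. Hence there is a list $Q_0$ of $k$ members that no bad configuration serves in full.

Apply Lemma 4.3 to $Q_0$ and $X'$, obtaining a map $c$. Every configuration of the form $(x_i,c(x_i))_{i\le n}$ serves all of $Q_0$, so none of them is bad.

Let $c_Q(x)$ be the value of $c$ at the representative of $x$. Passing from the representative to $x$ adds at most $\gamma$ to the error. ∎

**Lemma 4.5.** *Assume (1). On every stream of $n$ points, Algorithm 1 has error $\varepsilon+6\gamma$ and length $O(bL^5\ell^4)$.*

*Proof.* The calls to CREATE on nonempty sets form a tree. Each call has at most $2\max\{m,n\}$ children, and the dimension drops along every edge. So the depth is at most $L$, and at most $N$ tokens are created.

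Let $n_i$ be the number of tokens that ever enter level $i$. The guarantee of a batch coder holds for every set of at most $n$ points, in particular for those that actually arrive. Thus at most $|Q|/(2\kappa)$ members of a batch $Q$ ever fail in it. Each token lies in at most $\kappa$ batches per level, so

$$n_{i+1}\le \frac{\kappa\, n_i}{2\kappa}=\frac{n_i}{2}.$$

No token therefore passes level $\log N$, and the record parts contain all the short words needed.

Take the record part of $x_t$ and the query part of a later point $q$. The time stamps tell the decoder which is which. If $t$ is one of the times $t_i$, the decoder returns the listed value. Otherwise the listed times identify a set $V_i$, registered before $t$, with which $q$ agrees at $x_t$.

Consider a token of the committee of $V_i$. If it failed at $t$, its affinity to $x_t$ is listed. If it did not, its entry times identify its level and batch at time $t$. Applying $D^*$ to the corresponding short and long words gives its affinity to $x_t$ within $\varepsilon+\gamma$.

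The decoder returns the median of these $m$ estimates. This is within $\varepsilon+\gamma$ of the true committee median, and hence within $\varepsilon+6\gamma$ of $w(x_t,q)$. The procedure depends only on $D$ and the parameters.

A token's description takes $O(\log N\cdot(\kappa rb+\ell))=O(bL^3\ell^3)$ bits. A query part contains at most $(L+1)m=O(L^2\ell)$ descriptions. The record part is shorter. ∎

**Lemma 4.6.** *Let $\gamma>2\varepsilon$ and $d=\min\{n-1,L_\gamma\}$. For every randomized online scheme of length $\beta$, there is a fixed stream on which it achieves error $\varepsilon$ with probability at most $2^{\beta-d}$.*

*Proof.* Follow a uniformly random path in a $\gamma$-shattered tree of depth $d$. Present the points at its internal nodes, and then the point at its leaf.

Fix the scheme's random choices and a candidate codeword $u$ for the leaf. The codeword $y_t$ is determined before the path takes its $t$-th turn. Since $\gamma>2\varepsilon$, the value $D(y_t,u)$ can be correct for at most one of the two turns.

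So $u$ is correct throughout with probability at most $2^{-d}$. Take a union bound over the $2^\beta$ candidates, and then fix the worst path. ∎

**Theorem 4.7.** *Let $w$ be any affinity, $\varepsilon\ge0$ and $0<\gamma\le1$. Put $b=\max\{1,\mathrm{Off}_\varepsilon(n)\}$, $L=\max\{1,\min\{n-1,L_\gamma\}\}$ and $\ell=\log(2nL/\gamma)$. Then*

$$\mathrm{On}_{\varepsilon+6\gamma}(n)=O(b^3L^7\ell^6).$$

*Conversely, if $\gamma>2\varepsilon$, then*

$$\mathrm{On}_\varepsilon(n)\ge\max\big\{\mathrm{Off}_\varepsilon(n),\ \min\{n-1,L_\gamma\}\big\}.$$

*Proof.* The lower bound follows from the definitions and Lemma 4.6.

For the upper bound, let $K=\lceil Cb^2L^2\ell^2\rceil$. If $n<K$ or $L_\gamma>n-1$, each point can list its index and its rounded affinities to all earlier points. This takes $O(n\ell)$ bits, which is within the bound.

Otherwise cut the stream into $O(K)$ periods of at most $n'=\lfloor n/K\rfloor$ points. Condition (1) holds for streams of length $n'$, because it then concerns datasets of at most $n$ points.

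Run one copy of Algorithm 1 per period. A point outputs its period number, its record part in that period, and a query part for every period begun so far. Lemma 4.5 gives length $O(K\cdot bL^5\ell^4)$. ∎

The Boolean statement of Section 2.2 is the case $\varepsilon=0$, $\gamma=1/13$. If the dimension is a constant and the offline length is polylogarithmic, Lemma 4.5 gives the stronger conclusion that going online costs only an $O(\log^4 n)$ factor.

**Corollary 4.8.**

*(a) Suppose a randomized online scheme of length $\beta$, with a fixed decoder, achieves error $\varepsilon$ with probability at least $1/2$ on each stream of $n$ points. Then $\mathrm{On}_{\varepsilon+6\gamma}(n)\le\mathrm{poly}(\beta,\log(n/\gamma))$ for every $\gamma\in(2\varepsilon,1]$.*

*(b) Suppose some unordered pairs are designated near and others far. Suppose a random $s$-bit hash and a fixed test classify each designated pair correctly with probability at least $2/3$. Then a deterministic online code of length $\mathrm{poly}(s,\log n)$ classifies all designated pairs correctly.*

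*Proof.* In (a), $\mathrm{Off}_\varepsilon(n)\le\beta$, and Lemma 4.6 gives $\min\{n-1,L_\gamma\}\le\beta+1$. Apply Theorem 4.7.

In (b), let $w(x,q)$ be the probability that the test answers "near", averaged over the two orders of the pair. With probability at least $1/2$, a list of $O(\log n)$ independent hashes estimates all affinities in the stream within $0.01$. Part (a) with $\gamma=0.025$ gives a deterministic code of error $0.16<1/6$. Threshold its output at $1/2$. ∎

Informally, committees replace all possible future queries by a population of at most $N$ tokens. An offline code for a small sample of that population works for most of it, whichever points arrive. The tokens it misses form a smaller population and get a code of their own. This can happen only $\log N$ times.

## 5 Comparison with Other Models

We now allow codewords to change, restrict the memory, and leave some pairs unconstrained.

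### 5.1 Recoding

In this model the encoder may change old codewords after each arrival, and the current codewords must always have the stated error. Each change of one codeword is a *recoding*.

The lower bound uses the classical passage from trees to orders [20, 21]. We include a proof to fix the constants.

**Lemma 5.1.** *Suppose $L_\gamma=\infty$ and $\gamma>4\varepsilon$. For every $K$ there are points $x_1,\dots,x_K,q_1,\dots,q_K$ and a threshold $\theta$ such that the values $w(x_i,q_j)$ with $i<j$ and those with $i\ge j$ lie on opposite sides of $[\theta-\varepsilon,\theta+\varepsilon]$.*

*Proof.* Suppose the internal nodes of a complete tree of depth $d$ are colored. The largest depths of embedded monochromatic complete subtrees, one for each color, sum to at least $d$. This follows by induction, passing to the child in which the root's color has the smaller such depth.

Choose $\eta>0$ with $(\gamma-\eta)/2>2\varepsilon$, and divide $[0,1]$ into bins of width at most $\eta$. In a very deep shattered tree, pick a leaf $q_1$ and color each node $x$ by the bin of $w(x,q_1)$. Pass to a deep monochromatic subtree, with root $x_1$.

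Under one child of this root, every leaf $q$ has $w(x_1,q)$ at distance at least $(\gamma-\eta)/2$ from that bin, always on the same side. Repeat the construction inside that child. After sufficiently many rounds, keep $K$ rounds that share the same bin and side. ∎

**Theorem 5.2.** *Let $b=\max\{1,\mathrm{Off}_\varepsilon(n)\}$.*

*(a) For every affinity and every integer $B\ge2$, there is a scheme of error $3\varepsilon$ and length $O(Bb(b+\log n))$ that recodes each point at most $\log_B n$ times.*

*(b) If $L_\gamma=\infty$ for some $\gamma>4\varepsilon$, then every deterministic scheme of error $\varepsilon$ and length $\beta$ makes at least $\frac n{32}\lfloor\log_{8(\beta+1)}(n/2)\rfloor$ recodings on some stream of at most $n$ points.*

*Proof.* (a) If $n\le b$, each point lists its index and, for every earlier point, a pair of offline words that decodes to their affinity. So assume $n'=\lfloor n/(b+1)\rfloor\ge1$.

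Let $Q_0$ be a block of $p\le n'$ points. Choose a maximal set $X'$ of points whose affinity vectors to $Q_0$ are pairwise more than $2\varepsilon$ apart in the maximum norm. Offline codewords for $Q_0$ together with any $p$-tuple from $X'$ determine that tuple. Hence $|X'|^p\le2^{2pb}$, so $|X'|\le4^b$.

Apply Lemma 4.3 with $r=2b+1$. By the maximality of $X'$, every point of $X$ gets a word of $O(b)$ bits that decodes with error $3\varepsilon$ against the $O(b^2)$-bit words of $Q_0$.

Keep the stream as a list of consecutive blocks whose sizes are powers of $B$. A new point forms its own block. Merge $B$ blocks of equal size whenever the result has at most $n'$ points. There are always $O(B(b+\log n))$ blocks.

A codeword holds the position of the point's block in the list, its long word in that block, and a short word for its own block and for each earlier block. Merges affect only the end of the list, so only the merged points are recoded. Each point takes part in at most $\log_B n$ merges.

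(b) We describe a random stream of *items* and *queries* at positions in $(0,1)$. Only finitely many positions can occur. By Lemma 5.1 we can realize the stream in $X$ so that the decoder's output tells whether an item lies to the left of a query.

Let $B=8(\beta+1)$. A height-$0$ block in an interval is one item at its midpoint. A height-$h$ block repeats the following step $B$ times: place a height-$(h-1)$ block in the middle third of the current interval, and then move to the left or right third according to a fair coin. It ends with a query at the midpoint of the remaining interval. Such a block has $B^h$ items and at most $2B^h$ points.

Fix a block of positive height and a candidate codeword $u$ for its final query. Take a snapshot of each sub-block's codewords when that sub-block ends, before the following coin is tossed. Let $e_j(u)$ be the fraction of items in sub-block $j$ whose snapshot decodes against $u$ to the wrong side.

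The coin determines the correct side for the entire sub-block. So $e_j(u)\in[0,1]$ has conditional mean $1/2$. By Azuma–Hoeffding and a union bound,

$$\Pr\Big[\exists u:\ \sum_j e_j(u)<B/4\Big]\le2^\beta e^{-B/8}\le\tfrac12 .$$

The codewords must be correct once the final query arrives. Thus, in expectation, at least $1/8$ of the block's items are recoded between the end of their sub-block and the end of the block. For a given item, these time windows are disjoint across heights.

Take $h=\lfloor\log_B(n/2)\rfloor$ and present $\lfloor n/(2B^h)\rfloor$ blocks of height $h$. They contain at least $n/4$ items, so the expected number of recodings is at least $nh/32$. ∎

Theorems 4.7 and 5.2 give the dichotomy. Suppose a Boolean affinity has offline codes of polylogarithmic length.

- If its Littlestone dimension is finite, it has irrevocable codes of polylogarithmic length.
- Otherwise irrevocable codes need $n-1$ bits. Codes of polylogarithmic length can then be maintained with $O(\log n/\log\log n)$ recodings per point, and this is optimal.

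The exact threshold relation $|x-q|\le1$ on the real line is already of the second kind.

### 5.2 Small Memory

The online model of [1] also restricts space. In the worst case, that restriction removes the benefit of looking at the data.

**Theorem 5.3.** *Let $X$ be finite. Suppose an online scheme of length $\beta$ has free access to a random string and carries at most $(n-1)/10$ bits between arrivals. Suppose that, on every stream of $n$ points, each pair is decoded within $\varepsilon$ with probability at least $0.9$. Then there is a random data-independent hash of $2\beta$ bits from which each affinity is decoded within $\varepsilon$ with probability at least $2/3$.*

*Proof.* By the minimax theorem it suffices to handle a fixed distribution $\mu$ on pairs. Draw independent pairs $(x_i,q_i)\sim\mu$ for $i<n$. Let $\rho$ be the random string and $Z$ the memory state after $x_1,\dots,x_{n-1}$.

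By the chain rule, some $i$ has $I(Z;x_i\mid x_{<i},\rho)\le0.1$ bits. The variable $q_i$ is conditionally independent of the others given $x_i$. By Pinsker's inequality, the joint law of $(\rho,x_{<i},Z)$ and $(x_i,q_i)$ is therefore within total variation $0.19$ of the product of their laws.

Let $f(x)$ be the codeword that $x$ would receive at time $i$. Let $g(q)$ be the codeword that $q$ would receive at time $n$ from state $Z$. Both maps are determined by $(\rho,x_{<i},Z)$.

The estimate $D(f(x_i),g(q_i))$ fails with probability at most $0.1$. So on an independent pair from $\mu$ it fails with probability at most $0.29$. Use the hash $x\mapsto(f(x),g(x))$. ∎

Conversely, the median of $O(\log n)$ independent copies of such a hash gives a memoryless scheme that is correct on all pairs with high probability.

Memory can make an unbounded difference, as a variant of the separation in [15] shows. For every prime $p\equiv1\pmod4$ there are $(p+1)$-regular graphs of arbitrarily large girth whose nontrivial eigenvalues have absolute value at most $2\sqrt p$ [22]. Let $w$ be adjacency in such a graph, with girth above $\max\{n,4\}$ and many more than $p$ vertices.

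Any $n$ vertices induce a forest, so $\mathrm{Off}(n)=O(\log n)$. Two vertices have at most one common neighbor, so the dimension is at most $2$. Hence $\mathrm{On}(n)$ is polylogarithmic in $n$, independently of $p$.

On the other hand, the expander mixing lemma shows that an $s$-bit hash distinguishes a random edge from a random pair with advantage at most $2^{s+1}/\sqrt p$. By Theorem 5.3, schemes with small memory need $\Omega(\log p)$ bits.

### 5.3 Unconstrained Pairs

Theorem 4.7 uses the fact that every pair has an affinity. For a partial Boolean relation, define code lengths using only the constrained pairs. Define the dimension by requiring each leaf to be constrained with all its ancestors.

**Proposition 5.4.** *For every large $n$ there is a partial Boolean relation with dimension $O(\log n)$ and $\mathrm{Off}(n)=O(\log^2n)$, but with $\mathrm{On}(n)=\Omega(\sqrt n)$.*

*Proof.* Let $K=\lceil\sqrt n\rceil$. A *path* is a sequence $\pi=(h_1,e_1,\dots,h_{n-1},e_{n-1})$ with $h_t\in\{0,1\}^K$ and $e_t\in\{1,\dots,K\}$. An *item* is a prefix of a path ending in some $h_t$. A *query* is a pair $(\pi,e)$ with $e\in\{1,\dots,K\}$.

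The query $(\pi,e)$ is constrained exactly with those prefixes of $\pi$, ending in $h_t$, for which $e_t=e$. The required value is $h_t(e)$.

*Dimension.* The index $e$ determines all of a query's constrained values, so a shattered tree with queries as leaves has at most $K$ leaves. If the leaves are items, they are all prefixes of the path at the root, so there are fewer than $n$ of them.

*Offline length.* Give the distinct items of the dataset distinct names. For each item, choose the continuation $e_t$ followed by the most queries in the dataset, and store the item's name and the bit $h_t(e_t)$.

A query lists the names and correct bits of the constrained items at which its own continuation differs from the chosen one. Each such item at least halves the number of queries sharing the prefix. The list therefore has at most $\log n$ entries.

*Online length.* Suppose the length is $\beta\le K/10$. Present the items of a uniformly random path $\pi$. For each $e$, the query $(\pi,e)$ could come next, so it must have a valid codeword $u_e$.

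Fix a candidate tuple $(u_1,\dots,u_K)$. The prediction vector $(D(y_t,u_e))_{e\le K}$, rounded to bits, takes at most $2^\beta$ values as $y_t$ varies. Since $2^\beta e^{-K/8}\le1/2$, with probability at least $1/2$ all these vectors differ from $h_t$ in at least $K/4$ places.

The index $e_t$ is drawn after $y_t$ is fixed. So, given the past, the tuple errs at step $t$ with probability at least $1/8$. Some tuple must never err, which gives $2^{\beta K}(7/8)^{n-1}\ge1$. Hence $\beta=\Omega(\sqrt n)$. ∎
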